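\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=teal]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Successive Approximations for Non-convex Stochastic Control:\\
A Short Proof that the Residual Vanishes, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

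\begin{document}
\maketitle

\noindent\textbf{Abstract:}
Ji and Xu proposed a method of successive approximations for controlled diffusions with a compact, possibly non-convex control domain. Their convergence theorem asserts that the residual $\mu$ in the stochastic maximum principle tends to zero, and that each iteration lowers the cost by at least a fixed multiple of $|\mu|^3$. Under their smoothness and growth assumptions, we prove the first assertion for their algorithm by one application of It\^o's formula and the Cauchy--Schwarz inequality, without variational equations. A counterexample shows that the second assertion, and the uniform $\eps^{3/2}$ estimate behind it, are false as stated. Our proof gives the cubic decrease, under the same assumptions, after a change in the rule that selects the perturbation interval. We also show that the costs need not tend to their infimum on a non-convex domain, even when the coefficients are convex.

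\medskip
\noindent\textbf{MSC2020 subject classification:} 93E20, 60H10, 49M05

\section{Introduction}

The method of successive approximations (MSA) turns the maximum principle into an iteration: solve the state equation, solve the adjoint equations, and improve the control by minimizing the Hamiltonian. We study it for the cost
\begin{equation}\label{cost}
J(u)=\E\Big[\Phi(X^u(T))+\int_0^T f(t,X^u(t),u(t))\dd t\Big],
\end{equation}
where
\begin{equation}\label{state}
\mathrm{d}X^u(t)=b(t,X^u(t),u(t))\dd t+\sigma(t,X^u(t),u(t))\dd W(t),\qquad X^u(0)=x_0,
\end{equation}
and the control takes values in a compact set $U$ that need not be convex.

For deterministic systems the method goes back to Krylov and Chernous'ko \cite{KC}. Modifications that secure descent, in particular by changing the control only on a short interval, were studied by Lyubushin \cite{L79,L82}. For controlled diffusions, Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} and Sethi and \v{S}i\v{s}ka \cite{SS} obtain descent by penalizing the Hamiltonian. Recently Ji and Liu \cite{JL} treated convex $U$ by convex combinations of controls, using BMO estimates and further structural conditions.

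Ji and Xu \cite{JX} combine short intervals with the second-order Hamiltonian $\cH$ of Peng \cite{Peng}. Let $v$ minimize $\cH$ along $u$, let $\Delta_u\cH\le0$ be the resulting change in $\cH$, and put $\mu(u)=\E\int_0^T\Delta_u\cH\dd t$. Let $u_E$ equal $v$ on an interval $E$ of length $2\eps$ and $u$ elsewhere. Proposition 3.1 of \cite{JX} states that
\begin{equation}\label{uniform}
J(u_E)-J(u)\le\E\int_E\Delta_u\cH\dd t+C\eps^{3/2}
\end{equation}
with $C$ independent of $u$ and $E$. From this they derive their main convergence theorem \cite[Theorem 3.4]{JX}: the iterates $u^m$ of their algorithm satisfy
\begin{equation}\label{cubic}
J(u^{m+1})-J(u^m)\le\frac{\mu(u^m)^3}{2C^2T^3}
\end{equation}
and
\begin{equation}\label{limit}
\lim_{m\to\infty}\mu(u^m)=0.
\end{equation}
Their argument introduces two variational equations, estimates the error of the second-order expansion of the state, expands the cost, and finally removes the variations by duality.

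We give a shorter argument. It cannot prove the theorem word for word, because \eqref{uniform} and \eqref{cubic} are false in the stated generality (Example \ref{ex:main}). Under the hypotheses of \cite{JX}, recalled in Assumption \ref{ass}, Theorem \ref{thm:main} proves the following.
\begin{itemize}
\item The limit \eqref{limit} holds for the algorithm of \cite{JX}, unchanged.
\item Both \eqref{cubic} and \eqref{limit} hold if the interval is selected by a weighted average in place of a plain one. The weight is computed from the adjoint processes, and no unknown constant enters the algorithm.
\item For the unchanged algorithm, \eqref{cubic} holds whenever the constant in \eqref{uniform} exists and is taken large enough.
\end{itemize}
All three statements follow from the estimate
\begin{equation}\label{introest}
\Big|J(u_E)-J(u)-\E\int_E\Delta_u\cH\dd t\Big|\le K\sqrt\eps\int_E g_u\dd t,
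\qquad \|g_u\|_{L^2(0,T)}\le K,
\end{equation}
where $g_u(t)$ measures the size of the adjoint processes at time $t$. We obtain it by pairing these processes with the exact difference of the two states. No expansion of the state is needed, and only the $L^2$ theory of backward equations is used.

Representing the exact cost difference through adjoint processes is not a new idea. It is the approach of Mou and Yong \cite{MY} to the maximum principle; see also Zhou's simplification \cite{Z91} of Peng's proof, and the random field method of Ma, Meng and Tang \cite{MMT}, which assumes more smoothness. The dyadic search and the passage from \eqref{uniform} to \eqref{cubic} are taken from \cite{JX}. What we add is the form of the remainder in \eqref{introest}, the two ways of using it in Theorem \ref{thm:main}, and the counterexamples.

Section 2 fixes the setting. Sections 3.1 and 3.2 contain the whole proof of the convergence theorem. Section 3.3 treats its consequences for the cost and ends with the counterexamples.

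\section{Preliminaries}

\subsection{Notation and standard estimates}

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and $Z^*=\sup_{t\le T}|Z(t)|$. The letter $c$ denotes a constant that depends only on the data of the problem and may change between occurrences. We use two standard facts.

First, let $Z$ be an It\^o process with deterministic initial value, whose drift and diffusion coefficients are bounded in norm by $c|Z|+\phi$. The Burkholder--Davis--Gundy and Gronwall inequalities give
\begin{equation}\label{sde}
\|Z^*\|_6\le c\,|Z(0)|+c\,\Big\|\Big(\int_0^T\phi^2\dd t\Big)^{1/2}\Big\|_6 .
\end{equation}
Second, consider $-\mathrm{d}y=(A_t(y,z)+\phi)\dd t-z\dd W$, $y(T)=\zeta$, where the $A_t$ are uniformly bounded, progressively measurable linear maps, $\phi$ is progressively measurable, and $\zeta,\phi$ are square integrable. This equation has a unique square-integrable adapted solution, and \cite[Section 2]{EPQ}
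\begin{equation}\label{bsde}
\E\int_0^T(|y|^2+|z|^2)\dd t\le c\,\E\Big[|\zeta|^2+\int_0^T|\phi|^2\dd t\Big].
\end{equation}

\subsection{The control problem}

Let $U\subset\R^k$ be nonempty and compact, and let $\cU$ be the set of progressively measurable $U$-valued processes. The state takes values in $\R^n$, and $\sigma^1,\dots,\sigma^d$ are the columns of $\sigma$.

\begin{assumption}\label{ass}
The functions $b,\sigma,f,\Phi$ are Borel, twice continuously differentiable in $x$, and continuous in $u$. Uniformly in $(t,u)$:
\begin{enumerate}
\item[(i)] $b_x$ and $\sigma_x$ are bounded;
\item[(ii)] $b_{xx},\sigma_{xx},f_{xx},\Phi_{xx}$ are bounded and Lipschitz in $x$;
\item[(iii)] $|b|+|\sigma|\le c(1+|x|)$ and $|f|+|\Phi|\le c(1+|x|^2)$.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{JX}, except that we need neither continuity in $t$ nor the existence of an optimal control. As there, continuity in $u$ serves to select a minimizer. By (ii) and (iii), $|f_x|+|\Phi_x|\le c(1+|x|)$. Equation \eqref{state} has a unique solution, and \eqref{sde} gives $\|(X^u)^*\|_6\le c$. In particular $J$ is bounded on $\cU$.

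Fix $u\in\cU$, write $X=X^u$, and put $H(t,x,p,q,a)=p^\top b(t,x,a)+\sum_i(q^i)^\top\sigma^i(t,x,a)+f(t,x,a)$. The adjoint equations are
\begin{align}
-\mathrm{d}p&=H_x\dd t-\sum_iq^i\dd W^i,\label{adj1}\\
-\mathrm{d}P&=\Big[b_x^\top P+Pb_x+\sum_i\big((\sigma_x^i)^\top P\sigma_x^i+(\sigma_x^i)^\top Q^i+Q^i\sigma_x^i\big)+H_{xx}\Big]\dd t-\sum_iQ^i\dd W^i,\label{adj2}
\end{align}
with $p(T)=\Phi_x(X(T))$ and $P(T)=\Phi_{xx}(X(T))$. Here and below, derivatives without arguments are evaluated along $(t,X,p,q,u)$. The matrices $P,Q^i$ are symmetric. Set
\[
\Lambda=1+|p|+|q|+|P|+|Q|,\qquad g_u(t)=\|\Lambda(t)\|_2\ge1 .
\]
Apply \eqref{bsde} to \eqref{adj1}, and then to \eqref{adj2} using $|H_{xx}|\le c(1+|p|+|q|)$. This gives
\begin{equation}\label{gbound}
\int_0^Tg_u^2\dd t=\E\int_0^T\Lambda^2\dd t\le c .
\end{equation}

For $a\in U$ define
\[
\cH^u(t,a)=H(t,X,p,q,a)+\frac12\sum_i\big(\sigma^i(t,X,a)-\sigma^i(t,X,u)\big)^\top P\big(\sigma^i(t,X,a)-\sigma^i(t,X,u)\big).
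\]
This differs from the function in \cite{JX} by a term independent of $a$. Choose any $v\in\cU$ such that $v(t)$ minimizes $\cH^u(t,\cdot)$. One exists by measurable selection \cite[Proposition D.5]{HL}, since $\cH^u$ is continuous in $a$ and $U$ is compact. Put
\[
\Delta_u\cH(t)=\cH^u(t,v(t))-\cH^u(t,u(t))\le0,\qquad \mu(u)=\E\int_0^T\Delta_u\cH\dd t .
\]
Thus $\mu(u)=0$ exactly when $u$ satisfies Peng's maximum principle. Since $|\Delta_u\cH|\le c\Lambda(1+|X|)^2$, we also have $|\mu(u)|\le c$.

\section{The algorithm}

\subsection{The error estimate}

For an interval $E\subset[0,T]$, let $u_E$ equal $v$ on $E$ and $u$ elsewhere, and put
\[
R_u(E)=J(u_E)-J(u)-\E\int_E\Delta_u\cH\dd t .
\]

\begin{proposition}\label{prop}
Under Assumption \ref{ass} there is a constant $K$ such that, for every $u\in\cU$ and every interval $E\subset[0,T]$ of length $2\eps$,
\begin{equation}\label{est}
|R_u(E)|\le K\sqrt\eps\int_Eg_u\dd t .
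\end{equation}
\end{proposition}

\begin{proof}
Let $w\in\cU$ and $Y=X^w-X$. For $\psi=b,\sigma^i,f,H$ write $\delta\psi=\psi(t,X+Y,w)-\psi(t,X,u)$, with $p,q$ held fixed in $H$. Then $\mathrm{d}Y=\delta b\dd t+\sum_i\delta\sigma^i\dd W^i$ and $Y(0)=0$. By It\^o's formula and \eqref{adj1}--\eqref{adj2}, the drift of $p^\top Y+\frac12Y^\top PY$ is $D-\delta f$, where
\begin{align*}
D={}&\Big(\delta H-H_x^\top Y-\frac12Y^\top H_{xx}Y\Big)+Y^\top P(\delta b-b_xY)\\
&+\sum_iY^\top Q^i(\delta\sigma^i-\sigma_x^iY)
+\frac12\sum_i(\delta\sigma^i+\sigma_x^iY)^\top P(\delta\sigma^i-\sigma_x^iY).
\end{align*}
The stochastic integrands are bounded by $c\Lambda(1+X^*+Y^*)^2$. By \eqref{gbound} and Cauchy--Schwarz, the square root of their quadratic variation is integrable, so the stochastic integrals have mean zero. Hence
\begin{equation}\label{identity}
J(w)-J(u)=\E\Big[r+\int_0^TD\dd t\Big],
\end{equation}
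where $r$ is the remainder in the second-order Taylor expansion of $\Phi(X(T)+Y(T))$ about $X(T)$. In particular $|r|\le c|Y(T)|^3$.

Now take $w=u_E$. Since $|\delta b|+|\delta\sigma|\le c|Y|+c(1+|X|)1_E$, estimate \eqref{sde} gives $\|Y^*\|_6\le c\sqrt\eps$. We bound $D$ pointwise.

\emph{Off $E$} the controls agree. By Taylor's formula, the first bracket of $D$ is at most $c\Lambda|Y|^3$ in absolute value, while $|\delta b-b_xY|+|\delta\sigma^i-\sigma_x^iY|\le c|Y|^2$ and $|\delta\sigma^i+\sigma_x^iY|\le c|Y|$. Therefore
\[
|D|\le c\Lambda|Y|^3 .
\]

\emph{On $E$}, regard $D$ as a function of $Y$ with everything else fixed. Its value at $Y=0$ is $\Delta_u\cH$. Its gradient is bounded by $c\Lambda(1+|X|+|Y|)$. Indeed, this is the growth of the $x$-derivatives of $H$, and every other term is $P$ or $Q^i$ times two factors that are Lipschitz in $Y$ and bounded by $c(1+|X|+|Y|)$. Therefore
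\[
|D-\Delta_u\cH|\le c\Lambda(1+|X|+|Y|)|Y| .
\]

Cauchy--Schwarz at each fixed time gives $\E|D-1_E\Delta_u\cH|\le c\,g_u(t)(\eps^{3/2}+\sqrt\eps\,1_E)$. By \eqref{identity} and \eqref{gbound},
\[
|R_u(E)|\le c\,\eps^{3/2}+c\sqrt\eps\int_Eg_u\dd t .
\]
The second term absorbs the first, because $g_u\ge1$.
\end{proof}

We enlarge $K$ so that $K\ge1/T$, $\|g_u\|_{L^2(0,T)}\le K$ and $|\mu(u)|\le K$ for all $u$, and we set
\[
C=2K^2/\sqrt T .
\]
Then $\int_0^Tg_u\dd t\le K\sqrt T$ and $|\mu(u)|\le CT^{3/2}$.

\begin{remark}
Summing \eqref{est} over a partition of $[0,T]$ into intervals of length $2\eps$ shows that \eqref{uniform} holds with this $C$ \emph{on average} over the partition. It need not hold on each interval. In the last application of It\^o's formula in the proof of \cite[Proposition 3.1]{JX}, and in its notation, the terms $(q^i)^\top\hat\sigma_x^iX_1$ and $X_1^\top Q^i\hat\sigma^i$ on $E$ are omitted. They contribute $o(\eps)$ for a fixed control, which is enough for the maximum principle, but they are not uniformly $O(\eps^{3/2})$.
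\end{remark}

\subsection{The iteration and its convergence}

For $N\ge1$ put $\eps_N=T2^{-N}$, and divide $[0,T]$ into $2^{N-1}$ intervals of length $2\eps_N$, called the intervals of level $N$. Consider two selection rules:
\begin{align}
\E\int_E\Delta_u\cH\dd t&\le\mu(u)\,\frac{2\eps_N}{T},\tag{A}\label{A}\\
\E\int_E\Delta_u\cH\dd t&\le\mu(u)\bigg(\frac{\eps_N}{T}+\frac{\int_Eg_u\dd t}{2\int_0^Tg_u\dd t}\bigg).\tag{B}\label{B}
\end{align}
In either rule, both sides sum to $\mu(u)$ over the intervals of a level, so some interval of that level satisfies it. Rule \eqref{A} is the one in \cite{JX}. Rule \eqref{B} reduces to it when $g_u$ is constant.

\begin{algo}\label{alg}
Fix one of the two rules and $u^0\in\cU$. Given $u=u^m$, compute $v$ and $\mu_m=\mu(u)$. If $\mu_m=0$, put $u^{m+1}=u$. Otherwise, for $N=1,2,\dots$, let $E_N$ be the leftmost interval of level $N$ that satisfies the rule, and test whether
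\begin{equation}\label{test}
J(u_{E_N})-J(u)\le\eps_N\mu_m/T .
\end{equation}
At the first level that passes the test, put $u^{m+1}=u_{E_N}$.
\end{algo}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. With either rule, every iteration of Algorithm \ref{alg} ends after finitely many levels, and $\mu_m\to0$. More precisely, for each $m\ge0$ with $\mu_m\ne0$:
\begin{enumerate}
\item[(a)] With rule \eqref{A},
\[
J(u^{m+1})-J(u^m)\le\tfrac12\,\mu_m\,8^{-C^2T^3/\mu_m^2}.
\]
\item[(b)] With rule \eqref{B},
\[
J(u^{m+1})-J(u^m)\le\frac{\mu_m^3}{2C^2T^3}.
\]
\item[(c)] With rule \eqref{A}, if \eqref{uniform} holds at $u^m$ with a constant $C'\ge KT^{-3/2}$, then the inequality in (b) holds with $C'$ in place of $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $u=u^m$, $\mu=\mu_m$ and $g=g_u$.

(a) Put $e_N=\eps_N^{-1/2}1_{E_N}\in L^2(0,T)$. If level $N$ fails \eqref{test}, then \eqref{A} gives $R_u(E_N)>\eps_N|\mu|/T$, and so $|\mu|/T<K\langle g,e_N\rangle$ by \eqref{est}. The $e_N$ are almost orthogonal: the lengths of the intervals alone give $\langle e_N,e_{N'}\rangle\le2\cdot2^{-|N-N'|/2}$. Since $\sum_{j\in\mathbb Z}2^{-|j|/2}<6$, we get $\|e_1+\dots+e_M\|^2\le12M$. Thus, if the first $M$ levels fail,
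\[
M|\mu|/T\le K\langle g,e_1+\dots+e_M\rangle\le K^2\sqrt{12M},
\qquad\text{that is,}\qquad M\le3C^2T^3/\mu^2 .
\]
So some level $N\le1+3C^2T^3/\mu^2$ is accepted, and \eqref{test} gives (a).

(b) By \eqref{est} and \eqref{B},
\[
J(u_{E_N})-J(u)\le\frac{\eps_N\mu}{T}+\Big(K\sqrt{\eps_N}-\frac{|\mu|}{2K\sqrt T}\Big)\int_{E_N}g\dd t .
\]
Hence every level with $\eps_N\le\mu^2/(CT)^2$ passes the test. The accepted level therefore satisfies $2\eps_N\ge\mu^2/(CT)^2$. For $N\ge2$ this is because level $N-1$ failed, and for $N=1$ it is because $|\mu|\le CT^{3/2}$. Now \eqref{test} gives (b).

(c) By \eqref{uniform} and \eqref{A}, every level with $\eps_N\le\mu^2/(C'T)^2$ passes the test. Conclude as in (b).

Finally, $J(u^m)$ is nonincreasing and bounded, so $J(u^m)-J(u^{m+1})\to0$. In (a) and in (b), this difference is bounded below by a positive increasing function of $|\mu_m|$. Hence $\mu_m\to0$.
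\end{proof}

By \eqref{est}, the hypothesis of (c) holds with one constant for all $m$ if the functions $g_{u^m}$ are uniformly bounded.

\subsection{Near-optimality and counterexamples}

Ji and Xu deduce two further results from their convergence theorem: near-optimality under convexity of the coefficients, and a rate $m^{-1/2}$ for a linear-quadratic class \cite[Theorems 3.6 and 3.10]{JX}. For the first they invoke Zhou's sufficient condition \cite{Z98}. We give a direct proof by the usual convexity argument, with the added hypothesis that $U$ is convex. Example \ref{ex:convex} shows that this hypothesis cannot be dropped. The second result follows from \eqref{identity} in a stronger form.

\begin{theorem}\label{thm:near}
Let Assumption \ref{ass} hold, and run Algorithm \ref{alg} with either rule.
\begin{enumerate}
\item[(i)] Suppose that $U$ and $\Phi$ are convex, and that $b,\sigma,f$ and their $u$-derivatives are Lipschitz in $u$, uniformly in $(t,x)$. If $H(t,\cdot,p,q,\cdot)$ is convex a.e.\ for the adjoint processes of $u^m$, then $J(u^m)-\inf_{\cU}J\le c|\mu_m|^{1/2}$.
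\item[(ii)] Suppose that $b=b_1(t)x+b_2(t)$, $\sigma=\sigma(t,u)$, $\Phi=\frac12x^\top\Gamma x$ and $f=\frac12x^\top G(t)x+\ell(t,u)$. Then $u^1$ is optimal, for any compact $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $u=u^m$, $w\in\cU$ and $z=w-u$. The function $H_x$ is continuous in $u$, being a uniform limit of difference quotients, so $H$ is jointly differentiable in $(x,u)$. It\^o's formula for $p^\top Y$ and the convexity of $\Phi$ and $H$ give
\[
J(w)-J(u)\ge\E\int_0^T(\delta H-H_x^\top Y)\dd t\ge\E\int_0^TH_u^\top z\dd t .
\]
For $0<\theta\le1$ the control $u+\theta z$ is admissible, so
\[
\mu_m\le\E\int_0^T\big[\cH^u(t,u+\theta z)-\cH^u(t,u)\big]\dd t\le\theta\,\E\int_0^TH_u^\top z\dd t+c\theta^2 .
\]
Thus $J(u)-J(w)\le|\mu_m|/\theta+c\theta$. Take $\theta=(|\mu_m|/K)^{1/2}$, or let $\theta\to0$ if $\mu_m=0$.

(ii) Here $P$ is deterministic, $Q=0$, $\sigma_x=0$, $\delta b=b_xY$ and $r=0$. So \eqref{identity} reads
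\[
J(w)-J(u)=\E\int_0^T\big[\cH^u(t,w)-\cH^u(t,u)\big]\dd t\qquad\text{for all }u,w\in\cU .
\]
Hence $J(v)=J(u)+\mu(u)=\inf_{\cU}J$. For $u=u^0$, either $\mu_0=0$ and $u^1=u^0$ is optimal, or level $1$ passes \eqref{test} and $u^1=v$.
\end{proof}

\begin{example}[Convex coefficients do not suffice]\label{ex:convex}
Let $n=d=1$, $T=16$, $x_0=0$, $U=\{0,1\}$, and
\[
b=0,\qquad\sigma=u,\qquad f=-u/4,\qquad\Phi(x)=\sqrt{1+x^2}.
\]
Every hypothesis of Theorem \ref{thm:near}(i) holds except convexity of $U$. For $u^0=0$ we have $X=p=q=0$ and $P=1$, so $\cH^{u^0}(t,a)=a^2/2-a/4$. Its only minimizer on $U$ is $0$, and therefore $u^m=0$ and $\mu_m=0$ for all $m$. But $J(0)=1$, whereas $J(1)\le\sqrt{17}-4<1$.
\end{example}

\begin{example}[Failure of \eqref{uniform}, and of \eqref{cubic} under rule \eqref{A}]\label{ex:main}
Let $n=d=T=2$, $x_0=0$, $b=0$ and $\Phi=0$. A control value is a point $(\alpha,\beta,\eta,\gamma)$ of $U=\{0,1\}\times[-1,1]\times[0,1]\times\{0,1\}$, and
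\[
\sigma=\alpha I_2,\qquad
f=\rho(t)\big(\beta x_1x_2-\tfrac12\eta|x|^2\big)+\gamma(1+|x|^2),\qquad\rho(t)=2(t-1)^+ .
\]
All hypotheses of \cite{JX} hold.\footnote{This includes the existence of an optimal control. We have $f\ge-\frac12\rho(t)(|x_1|+|x_2|)^2$, and by a time change $X^u(t)$ is a planar Brownian motion evaluated at a stopping time not exceeding $t$. Since $(|x_1|+|x_2|)^2$ is convex, the control $(1,-\sgn(W^1W^2),1,0)$ is optimal.}
Among the minimizers of $\cH^u$ we select one nearest to $u(t)$. This is permitted in \cite{JX}, and it is the convention of \cite{JL}. Put $S(t)=\int_t^2\rho\dd s$. Then $S$ is nonincreasing, equals $1$ on $[0,1]$, and is at most $2(2-t)$.

Fix an integer $M\ge1$, and set $h_k=2^{-k}$,
\[
\eta=\frac1{\pi M},\qquad\xi=\frac1M\sum_{k=0}^{M-1}\sgn\big(W^1(h_k)W^2(h_k)\big),\qquad\kappa(h)=\E[\xi\,W^1(h)W^2(h)] .
\]
By independence, $\kappa(h)=\frac1M\sum_k\big(\E[\sgn(W^1(h_k))W^1(h)]\big)^2$. Hence
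\begin{equation}\label{kappa}
\kappa(h)\ge0\ \text{ for all }h,\qquad\kappa(h_k)\ge2\eta h_k\ \text{ for }0\le k<M .
\end{equation}

Along the control $(0,\xi1_{[1,2]},\eta,\gamma)$ with constant $\gamma$, we have $X=p=q=0$ and $\tr P=4\gamma(2-t)-2\eta S(t)$. So the value of $\cH$ at $(\alpha',\beta',\eta',\gamma')\in U$ is
\[
\gamma'+\alpha'\big(2\gamma(2-t)-\eta S(t)\big).
\]
Let $u^0$ be this control with $\gamma=1$. Its selected minimizer is $u=(0,\xi1_{[1,2]},\eta,0)$, and $J(u)-J(u^0)=-2=\mu_0$. Level $1$ is accepted, so $u^1=u$. (The coordinate $\gamma$ serves only to place the failure at $m=1$, since \cite{JX} states \eqref{cubic} for $m\ge1$.)

For $u$ we have $J(u)=0$, $v=(1,\xi1_{[1,2]},\eta,0)$ a.e., $\Delta_u\cH=-\eta S$ and $|\mu_1|\ge\eta$. As $\Delta_u\cH$ is nondecreasing, rule \eqref{A} selects the first interval $[0,h]$ at every level. The corresponding state is $W(t\wedge h)$. Using $\int_1^2\rho\dd t=1$, and the martingale property of $W^1W^2$ for $h=2$, we find
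\[
J(u_{[0,h]})=\kappa(h)-\eta h\quad(h\le1),\qquad J(u_{[0,2]})\ge\kappa(1)-2\eta\ge0 .
\]

For $h=h_{M-1}$ we have $\eps=2^{-M}$ and $R_u([0,h])=\kappa(h)\ge4\eta\eps$. Thus
\[
\eps^{-3/2}R_u([0,h])\ge\frac{4\cdot2^{M/2}}{\pi M}\longrightarrow\infty\qquad(M\to\infty),
\]
and no constant works in \eqref{uniform}.

Moreover, by \eqref{kappa}, the test \eqref{test} fails for $h=2,h_0,\dots,h_{M-1}$. The accepted interval therefore has $h\le2^{-M}$, and
\[
\frac{J(u^1)-J(u^2)}{|\mu_1|^3}\le\frac{\eta\,2^{-M}}{\eta^3}=\pi^2M^22^{-M}\longrightarrow0 .
\]
The control problem does not depend on $M$; only the initial guess does. So under rule \eqref{A}, no constant depending only on the problem works in \eqref{cubic}.
\end{example}

\begin{thebibliography}{99}

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

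\bibitem{HL} O. Hern\'andez-Lerma and J. B. Lasserre, \emph{Discrete-Time Markov Control Processes}, Springer, 1996.

\bibitem{JL} S. Ji and X. Liu, Soft-update MSA for nonconvex stochastic optimal control: theory and algorithms, arXiv:2610.30585.

\bibitem{JX} S. Ji and R. Xu, Global convergence of successive approximations for non-convex stochastic optimal control problems, arXiv:2207.01876. Numbers refer to the revised version; its Theorems 3.4, 3.6 and 3.10 are Theorems 3.3, 3.5 and 3.9 in the version of July 2022.

\bibitem{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka and \L. Szpruch, A modified MSA for stochastic control problems, \emph{Appl. Math. Optim.} 84 (2021), 3417--3436.

\bibitem{KC} I. A. Krylov and F. L. Chernous'ko, On a method of successive approximations for the solution of problems of optimal control, \emph{USSR Comput. Math. Math. Phys.} 2(6) (1963), 1371--1382.

\bibitem{L79} A. A. Lyubushin, Modifications and convergence of successive approximations for optimal control problems, \emph{USSR Comput. Math. Math. Phys.} 19(6) (1979), 53--61.

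\bibitem{L82} A. A. Lyubushin, On the application of modifications of the method of successive approximations for solving optimal control problems, \emph{USSR Comput. Math. Math. Phys.} 22(1) (1982), 29--34.

\bibitem{MMT} X. Ma, Q. Meng and S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps --- a random field approach, arXiv:2612.33013.

\bibitem{MY} L. Mou and J. Yong, A variational formula for stochastic controls and some applications, \emph{Pure Appl. Math. Q.} 3 (2007), 539--567.

\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{SS} D. Sethi and D. \v{S}i\v{s}ka, The modified MSA, a gradient flow and convergence, \emph{Ann. Appl. Probab.} 34 (2024).

\bibitem{Z91} X. Y. Zhou, A unified treatment of maximum principle and dynamic programming in stochastic controls, \emph{Stochastics Stochastics Rep.} 36 (1991), 137--161.

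\bibitem{Z98} X. Y. Zhou, Stochastic near-optimal controls: necessary and sufficient conditions for near-optimality, \emph{SIAM J. Control Optim.} 36 (1998), 929--947.

\end{thebibliography}

\end{document}
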